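\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}_p}
\newcommand{\cT}{\mathcal{T}_M}
\newcommand{\cV}{\mathcal{V}_p}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The Hoeffding Functional Decomposition of Tree Ensembles\\ through Variable Freezing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

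\begin{abstract}
A tree ensemble is easier to interpret once it is written as a sum of main effects and interactions. B\'enard (2025) proved that there is exactly one such sum whose terms are, tree by tree, piecewise constant and hierarchically orthogonal, and that the TreeHFD algorithm recovers it from data. That proof goes through the general Hoeffding decomposition for dependent inputs. The other available routes need an explicit basis or a second ANOVA decomposition. We give a proof in two short paragraphs which needs none of these tools. Existence follows by orthogonal projection, and uniqueness by setting some variables to zero. The only property of the inputs that we use is that every cell of the grid generated by a tree has positive probability. The convergence of TreeHFD then follows from one inequality, almost surely, at the root-$n$ rate, and without a compactness assumption. We also give a short proof of the error bound with respect to the decomposition of the regression function.
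\end{abstract}

\section{Introduction}

Random forests \citep{breiman2001} and boosted trees \citep{friedman2001} are standard predictors for tabular data, but a sum of hundreds of trees tells its user little about the role of each input. One remedy is to rewrite the predictor as a sum of functions of few variables, which can be plotted. Since a given predictor has many such expansions, the plots have a meaning only after a uniqueness theorem has singled out one of them. This article is about the proof of such a theorem.

\paragraph{Hoeffding functional decomposition.}
For independent inputs, the canonical expansion is the Hoeffding functional decomposition, or HFD \citep{hoeffding1948}. \citet{stone1994} and \citet{hooker2007} handle dependent inputs by asking each component to be orthogonal to all functions of a strict subset of its variables. \citet{lengerich2020} compute this decomposition for tree models by an iterative purification, and take its uniqueness from the general theory. \citet{benard2025} discretizes the constraints on the grid generated by each tree. The central result of that article, its Theorem 2, is the existence and uniqueness of the resulting \emph{tree HFD}, and its Theorem 7 shows that the TreeHFD algorithm converges to it. The proof of the former introduces an auxiliary random vector with a piecewise constant density, and applies to it the infinite-dimensional theorem of \citet{chastaing2012}, which rests on a norm inequality of Stone. One lemma then shows that the components are piecewise constant, and another carries the constraints back to the original inputs. \citet{patinier2026} reuse the theorem for causal forests.

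\paragraph{Finite-dimensional approaches.}
Two earlier arguments avoid infinite-dimensional spaces, and are the closest to ours. For spline spaces, \citet[Section 3]{stone1994} defines the component spaces as orthogonal complements; see also \citet{huang1998}. Uniqueness is obtained there by taking a maximal variable set, and expanding all components again in the orthogonal ANOVA decomposition of a second, product, inner product. For categorical inputs, \citet{ferrere2026a} exhibit a family of signed inverse likelihoods. Two lemmas show that this family spans all functions, a third that it is hierarchically orthogonal, and a dimension count shows that it is a basis under full support. Their result applies to the cell labels of a tree, and has the additional merit of giving closed formulas.

\paragraph{Contributions.}
We prove the theorem of \citet{benard2025} with no auxiliary measure, no second decomposition, no basis, and no dimension count. The observation that replaces them is the following. Suppose that hierarchically orthogonal components sum to zero, and freeze all variables except those of a component of highest order. This component is then displayed as a sum of functions of strict subsets of its variables, so it is orthogonal to itself.

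The ingredients are classical. We keep Stone's orthogonal complements and his choice of a maximal set. Freezing variables at a reference value is familiar from the Hammersley--Clifford theorem \citep{besag1974}. It is used by \citet[Lemma 1]{sergeant2019a} to prove an intersection property of factor spaces, which \citet{sergeant2019b} connects to direct sum decompositions. Our contribution is to show that this substitution is all that the tree HFD requires, and to shorten the proofs that depend on it.

Section \ref{sec:hfd} states the main theorem under a weaker assumption than the original one, followed by the sparsity and accuracy properties. Section \ref{sec:algo} gives the convergence of TreeHFD in a stronger form. Section \ref{sec:case} shows by an example that our assumption cannot be reduced to a condition on the leaves. The proofs, in Appendix \ref{app:proofs}, invoke no result on functional decompositions.

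\section{Hoeffding functional decomposition of tree ensembles} \label{sec:hfd}

We fix the notation, which follows \citet{benard2025}, and state the main result in Theorem \ref{thm:main}. Two properties of the decomposition come next.

\subsection{Mathematical definition}

Let $\bX$ be a random vector in $[0,1]^p$, let $\cV = \{1,\dots,p\}$, and let $\cP$ be the power set of $\cV$. For $J \in \cP$, the coordinates of $\bx$ indexed by $J$ form the vector $\bx^{(J)}$. A function of $\bx^{(J)}$ is always regarded as a function on $[0,1]^p$. The ensemble $T = \sum_{\ell \in \cT} T_\ell$, where $\cT = \{1,\dots,M\}$, is fixed. Each $T_\ell$ is constant on the leaves of a finite tree with axis-aligned splits.

\begin{definition}[Cartesian Tree Partition]
The thresholds that tree $\ell$ applies to variable $j$ cut $[0,1]$ into finitely many intervals of positive length. For $J \in \cP$, a cell of the partition $\cA_\ell^{(J)}$ is a subset of $[0,1]^p$ obtained by prescribing one such interval for each $j \in J$, the other coordinates being free. In particular, the only cell of $\cA_\ell^{(\emptyset)}$ is $[0,1]^p$. The finest partition is $\cA_\ell = \cA_\ell^{(\cV)}$, and $T_\ell$ is constant on each of its cells.
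\end{definition}

The original theorem is stated under Assumption \ref{ass:density}. Since cells have positive volume, it implies Assumption \ref{ass:cells}, which is enough for us.

\begin{assumption} \label{ass:density}
The law of $\bX$ has a density $f$ with $0 < c_1 \leq f \leq c_2 < \infty$ on $[0,1]^p$.
\end{assumption}

\begin{assumption} \label{ass:cells}
For all $\ell \in \cT$ and $B \in \cA_\ell$, we have $\P(\bX \in B) > 0$.
\end{assumption}

\begin{theorem}[HFD for Tree Ensembles; Theorem 2 of \citealp{benard2025}] \label{thm:main}
Under Assumption \ref{ass:cells}, there is exactly one family of functions $\{\eta_\ell^{(J)}\}_{J \in \cP, \ell \in \cT}$ such that, for all $\ell$ and $J$,
\begin{itemize}
\item[(i)] $\eta_\ell^{(J)}$ is constant on each cell of $\cA_\ell^{(J)}$;
\item[(ii)] $\E[\eta_\ell^{(J)}(\bX) \mid \bX \in A] = 0$ for all $I \subsetneq J$ and $A \in \cA_\ell^{(I)}$;
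\item[(iii)] $T_\ell(\bX) = \sum_{I \in \cP} \eta_\ell^{(I)}(\bX)$ almost surely.
\end{itemize}
Moreover, (iii) holds at every point of $[0,1]^p$, so that $T = \sum_{J \in \cP} \eta^{(J)}$ with $\eta^{(J)} = \sum_{\ell \in \cT} \eta_\ell^{(J)}$.
\end{theorem}

This family is the tree HFD. No density is needed, so discrete and mixed inputs are covered as well.

\subsection{Theoretical properties}

\paragraph{Sparsity.}
The proof of Theorem \ref{thm:main} decomposes a function of $\bx^{(I)}$ using only subsets of $I$. This gives the following version of Theorem 4 of \citet{benard2025}, with any number of summands.

\begin{theorem} \label{thm:sparsity}
Let Assumption \ref{ass:cells} hold, and suppose that $T_\ell(\bx) = \sum_{k=1}^N g_k(\bx^{(I_k)})$ for all $\bx \in [0,1]^p$, with real functions $g_k$ and sets $I_k \in \cP$. Then $\eta_\ell^{(J)} = 0$ unless $J \subset I_k$ for some $k$.
\end{theorem}

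Let $\cP^{(\ell)}$ be the collection of the sets $J$, including $\emptyset$, whose variables all occur on a common root-to-leaf path of tree $\ell$. A tree is a linear combination of its leaf indicators, and each indicator depends only on the variables of one path. Hence, Theorem \ref{thm:sparsity} gives
\begin{equation} \label{eq:paths}
\eta_\ell^{(J)} = 0 \quad \text{for all } J \notin \cP^{(\ell)}.
\end{equation}
This is the reason why TreeHFD may discard all other sets.

\paragraph{HFD of the regression function.}
The ensemble is usually an estimate of a square-integrable regression function $m$. Under Assumption \ref{ass:density}, the HFD of $m$ \citep{stone1994,hooker2007} is the family of square-integrable functions $m^{(J)}$ of $\bx^{(J)}$ which sum to $m$ almost everywhere, and satisfy $\E[m^{(J)}(\bX) \mid \bX^{(I)}] = 0$ for $I \subsetneq J$. Its distance to the tree HFD is controlled by the error of $T$ and by the oscillation
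\[
\Delta_{\cA,f} = \max_{\ell \in \cT} \ \max_{B \in \cA_\ell} \ \sup_{\bx, \bx' \in B} |f(\bx) - f(\bx')|.
\]

\begin{theorem}[Theorem 6 of \citealp{benard2025}] \label{thm:accuracy}
Let Assumption \ref{ass:density} hold, and let $\{m^{(J)}\}_{J \in \cP}$ be the HFD of a square-integrable function $m$. For every tree ensemble and every $J \in \cP$,
\[
\E\big[(\eta^{(J)}(\bX) - m^{(J)}(\bX))^2\big] \leq K_1 \, \E\big[(T(\bX) - m(\bX))^2\big] + K_2 \, \Delta_{\cA,f}^2 \Big(\sum_{\ell \in \cT} \E[T_\ell(\bX)^2]^{1/2}\Big)^2,
\]
where $K_1 = 2D^2 c_2/c_1$, $K_2 = 2D^4 c_2/c_1$, and $D = p!\,(2 + 2c_2/c_1)^{p+1}$.
\end{theorem}

This result is not used in the other proofs. We include it because the same order of work, from the highest interactions downwards, replaces the three lemmas of the original proof by a single one. In particular, Stone's inequality is no longer needed, and the doubly exponential dependence on $p$ that it brings to the constants disappears.

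\section{TreeHFD algorithm} \label{sec:algo}

We recall the estimator of \citet{benard2025}, and then deduce its convergence from Theorem \ref{thm:main}.

\paragraph{A least square problem.}
Fix a tree $\ell$, and let $\bX_1, \bX_2, \dots$ be independent copies of $\bX$. As in the original convergence theorem, the hyperparameters $d_I$, $d_T$, and $d_V$ of TreeHFD equal the tree depth. Thus, the tree is not pruned, and all sets of $\cP^{(\ell)}$ are kept. A candidate decomposition consists of one function $\mu^{(J)}$ for each $J \in \cP^{(\ell)}$, constant on the cells of $\cA_\ell^{(J)}$, the other components being null. The values on the cells are stacked in a vector $\bbeta$, and TreeHFD minimizes
\[
L_n(\bbeta) = \frac1n \sum_{i=1}^n \Big(T_\ell(\bX_i) - \sum_{J \in \cP^{(\ell)}} \mu^{(J)}(\bX_i)\Big)^2
+ \sum_{J \in \cP^{(\ell)}} \sum_{j \in J} \sum_{A \in \cA_\ell^{(J \setminus j)}}
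\frac{\big(\frac1n \sum_{i=1}^n \mu^{(J)}(\bX_i) \one_A(\bX_i)\big)^2}{\frac1n \sum_{i=1}^n \one_A(\bX_i)},
\]
with $0/0 = 0$. By (\ref{eq:paths}), the tree HFD is one of the candidates. We denote its vector by $\bbeta^\star$.

\paragraph{Algorithm convergence.}
The loss $L_n$ is the squared residual of a linear system whose coefficients depend smoothly on the cell frequencies. At the true cell probabilities, Theorem \ref{thm:main} says that this system has exactly one solution. Convergence is therefore a matter of perturbing an injective matrix.

\begin{theorem}[Theorem 7 of \citealp{benard2025}, strengthened] \label{thm:convergence}
Let Assumption \ref{ass:cells} hold. For each $n$, let $\bbeta_n$ minimize $L_n$ over a set that contains $\bbeta^\star$, and let $\{\mu_{n,\ell}^{(J)}\}_{J \in \cP}$ be the associated functions. Then
\[
\max_{J \in \cP} \big\|\mu_{n,\ell}^{(J)} - \eta_\ell^{(J)}\big\|_\infty
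\]
tends to zero almost surely, and is $O_{\P}(n^{-1/2})$.
\end{theorem}

The original statement is convergence in probability for minimizers over a compact set, and is derived from a consistency theorem for M-estimators. That compact set is implicitly assumed to contain $\bbeta^\star$, since convergence is impossible otherwise. Theorem \ref{thm:convergence} thus includes it, and also covers the unconstrained problem that the algorithm solves. For a variant with truncated empirical densities, \citet{patinier2026} give a different bound, with respect to the HFD of the target function.

\section{Analytical case} \label{sec:case}

A remark after Theorem 2 of \citet{benard2025} suggests that the density may vanish, on the ground that every leaf contains data. The following example shows that leaves of positive probability are not enough.

Take $p = 2$, and let $S_1, S_2, S_3$ be the three consecutive thirds of $[0,1]$. The tree first cuts the square into the three strips $S_k \times [0,1]$. It then splits the first strip at $x^{(2)} = 1/3$, and the second at $x^{(2)} = 2/3$. Let $\bX$ be uniform on the union of the five cells
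\[
S_1 \times S_1, \quad S_1 \times S_3, \quad S_2 \times S_1, \quad S_2 \times S_3, \quad S_3 \times S_2.
\]
Each of the five leaves has probability $1/5$, and every conditioning event in Theorem \ref{thm:main}(ii) has positive probability. The functions $g = \one_{S_3}(x^{(1)}) - 1/5$ and $h = \one_{S_2}(x^{(2)}) - 1/5$ have zero mean, and $g(\bX) = h(\bX)$ almost surely. Adding $g$, $-h$, and $h - g$ to the components indexed by $\{1\}$, $\{2\}$, and $\{1,2\}$ therefore preserves (i), (ii), and (iii), while it changes both main effects at every point. The mechanism is the one that \citet{ferrere2026a} describe for two perfectly correlated binary inputs.

\section{Conclusion}

The existence and uniqueness of the tree HFD come down to an orthogonal projection and a substitution. Dependence between the inputs causes no difficulty, because the substitution does not involve their law. Sparsity and the convergence of TreeHFD follow in a few more lines.

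\paragraph{Limitations.}
The argument gives no closed formula for the components. The rate in Theorem \ref{thm:convergence} holds for a fixed tree, with a constant that depends on the tree and on its cell probabilities. We do not treat pruned trees or truncated interaction orders.

\begin{thebibliography}{99}

\bibitem[B\'enard(2025)]{benard2025}
B\'enard, C. (2025). Tree ensemble explainability through the Hoeffding functional decomposition and TreeHFD algorithm. In \emph{Advances in Neural Information Processing Systems}. arXiv:2510.24815.

\bibitem[Besag(1974)]{besag1974}
Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{Journal of the Royal Statistical Society, Series B}, 36:192--236.

\bibitem[Breiman(2001)]{breiman2001}
Breiman, L. (2001). Random forests. \emph{Machine Learning}, 45:5--32.

\bibitem[Chastaing et~al.(2012)]{chastaing2012}
Chastaing, G., Gamboa, F., and Prieur, C. (2012). Generalized Hoeffding--Sobol decomposition for dependent variables: application to sensitivity analysis. \emph{Electronic Journal of Statistics}, 6:2420--2448.

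\bibitem[Ferrere et~al.(2026a)]{ferrere2026a}
Ferrere, B., Bousquet, N., Gamboa, F., Loubes, J.-M., and Mur\'e, J. (2026a). Exact functional ANOVA decomposition for categorical inputs models. arXiv:2603.02673.

\bibitem[Ferrere et~al.(2026b)]{ferrere2026b}
Ferrere, B., Bousquet, N., Gamboa, F., and Loubes, J.-M. (2026b). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.

\bibitem[Friedman(2001)]{friedman2001}
Friedman, J.~H. (2001). Greedy function approximation: a gradient boosting machine. \emph{The Annals of Statistics}, 29:1189--1232.

\bibitem[Hoeffding(1948)]{hoeffding1948}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{The Annals of Mathematical Statistics}, 19:293--325.

\bibitem[Hooker(2007)]{hooker2007}
Hooker, G. (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. \emph{Journal of Computational and Graphical Statistics}, 16:709--732.

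\bibitem[Huang(1998)]{huang1998}
Huang, J.~Z. (1998). Projection estimation in multiple regression with application to functional ANOVA models. \emph{The Annals of Statistics}, 26:242--272.

\bibitem[Lengerich et~al.(2020)]{lengerich2020}
Lengerich, B., Tan, S., Chang, C.-H., Hooker, G., and Caruana, R. (2020). Purifying interaction effects with the functional ANOVA: an efficient algorithm for recovering identifiable additive models. In \emph{International Conference on Artificial Intelligence and Statistics}. arXiv:1911.04974.

\bibitem[Patinier et~al.(2026)]{patinier2026}
Patinier, G., B\'enard, C., and T\"ornqvist, M. (2026). Explaining heterogeneous treatment effects with causal forests and the Hoeffding functional decomposition. arXiv:2610.16447.

\bibitem[Sergeant-Perthuis(2019a)]{sergeant2019a}
Sergeant-Perthuis, G. (2019a). Bayesian/Graphoid intersection property for factorisation spaces. arXiv:1903.06026.

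\bibitem[Sergeant-Perthuis(2019b)]{sergeant2019b}
Sergeant-Perthuis, G. (2019b). Intersection property and interaction decomposition. arXiv:1904.09017.

\bibitem[Stone(1994)]{stone1994}
Stone, C.~J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. \emph{The Annals of Statistics}, 22:118--171.

\end{thebibliography}

\appendix

\bigskip
\centerline{\textbf{\Large Supplementary Material}}

\section{Proofs of theorems} \label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

The conditions concern each tree separately, so we fix $\ell$. Let $F_J$ be the finite-dimensional space of functions that are constant on each cell of $\cA_\ell^{(J)}$. Then $F_I \subset F_J$ for $I \subset J$, and $T_\ell \in F_{\cV}$. By Assumption \ref{ass:cells}, a function of $F_{\cV}$ that vanishes almost surely at $\bX$ vanishes everywhere. Hence (iii) is an identity between functions, and $\E[g(\bX)h(\bX)]$ is an inner product on $F_{\cV}$. Define
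\[
G_J = \sum_{I \subsetneq J} F_I, \qquad H_J = \{h \in F_J : h \perp G_J\},
\]
with $G_\emptyset = \{0\}$. The indicators of the cells $A$ in (ii) span $G_J$, so (i) and (ii) say exactly that $\eta_\ell^{(J)} \in H_J$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show that $F_{\cV}$ is the direct sum of the spaces $H_J$.

\medskip\noindent
\textbf{Existence.} Orthogonal projection on $G_J$ gives $F_J = H_J + \sum_{I \subsetneq J} F_I$. By induction on $|J|$,
\begin{equation} \label{eq:span}
F_J = \sum_{I \subset J} H_I \quad \text{for all } J \in \cP.
\end{equation}

\medskip\noindent
\textbf{Uniqueness.} Suppose that $\sum_{I \in \cP} h_I = 0$, where the $h_I \in H_I$ are not all null, and take $J$ of largest size with $h_J \neq 0$. In this identity, set $x^{(j)} = 0$ for every $j \notin J$. The function $h_J$ is unchanged. Any other nonzero $h_I$ becomes an element of $F_{I \cap J}$, and $I \cap J \subsetneq J$ by the choice of $J$. Therefore $h_J \in G_J$. Since also $h_J \perp G_J$, we get $h_J = 0$, a contradiction.
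\end{proof}

\subsection{Proof of Theorem \ref{thm:sparsity}}

\begin{proof}[Proof of Theorem \ref{thm:sparsity}]
In the identity $T_\ell(\bx) = \sum_k g_k(\bx^{(I_k)})$, replace each coordinate by the midpoint of the interval that contains it. This leaves $T_\ell$ unchanged, and turns $g_k$ into an element of $F_{I_k}$. By (\ref{eq:span}), we have $T_\ell \in \sum_k \sum_{J \subset I_k} H_J$, and uniqueness concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:accuracy}}

In this subsection, norms and orthogonality refer to the Lebesgue measure on $[0,1]^p$. Notice that $c_1 \leq 1 \leq c_2$. We call a square-integrable function \emph{$J$-centered} if, for each $j \in J$, its integral in $x^{(j)}$ vanishes almost everywhere. By Fubini's theorem, such a function is orthogonal to every square-integrable function of $\bx^{(I)}$ with $I \not\supset J$. Writing hierarchical orthogonality in this form is due to \citet[Lemma 4.1]{hooker2007}, and also underlies the basis of \citet{ferrere2026b}. The next lemma is a variant of Stone's inequality which allows an error in the constraints.

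\begin{lemma} \label{lem:stability}
For $J \in \cP$, let $u_J$, $w_J$, and $\delta_J$ be square-integrable functions of $\bx^{(J)}$ such that $c_1 \leq w_J \leq c_2$, $\|\delta_J\| \leq \varepsilon$, and $w_J u_J + \delta_J$ is $J$-centered. Then, for all $J \in \cP$,
\[
\|u_J\| \leq D \Big( \Big\|\sum_{I \in \cP} u_I\Big\| + \varepsilon \Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:accuracy}]
Let $f^{(J)}$ be the density of $\bX^{(J)}$, with $f^{(\emptyset)} = 1$, and let $f_\ell^{(J)}$ be its average on each cell of $\cA_\ell^{(J)}$. Both take values in $[c_1, c_2]$. If two points lie in the same cell of $\cA_\ell^{(J)}$ and agree outside $J$, the values of $f$ at these points differ by at most $\Delta_{\cA,f}$. Integrating gives $|f_\ell^{(J)} - f^{(J)}| \leq \Delta_{\cA,f}$.

For $j \in J$, $A \in \cA_\ell^{(J \setminus j)}$, and almost every $\bx \in A$, the constraints of the two decompositions give
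\begin{align*}
\int_0^1 f^{(J)} m^{(J)} \, dx^{(j)} &= f^{(J \setminus j)}(\bx) \, \E[m^{(J)}(\bX) \mid \bX^{(J \setminus j)} = \bx^{(J \setminus j)}] = 0, \\
\int_0^1 f_\ell^{(J)} \eta_\ell^{(J)} \, dx^{(j)} &= \E[\eta_\ell^{(J)}(\bX) \one_A(\bX)] \,/\, \mathrm{Vol}(A) = 0.
\end{align*}
Thus $f^{(J)} m^{(J)}$ and $f_\ell^{(J)} \eta_\ell^{(J)}$ are $J$-centered. Lemma \ref{lem:stability} with $u_J = \eta_\ell^{(J)}$, $w_J = f_\ell^{(J)}$, and $\delta_J = 0$ yields $\|\eta_\ell^{(J)}\| \leq D \|T_\ell\|$. We apply the lemma a second time, with
\[
u_J = \eta^{(J)} - m^{(J)}, \qquad w_J = f^{(J)}, \qquad \delta_J = \sum_{\ell} \big(f_\ell^{(J)} - f^{(J)}\big) \eta_\ell^{(J)}.
\]
Indeed, $w_J u_J + \delta_J = \sum_\ell f_\ell^{(J)} \eta_\ell^{(J)} - f^{(J)} m^{(J)}$ is $J$-centered, and $\|\delta_J\| \leq D \Delta_{\cA,f} \sum_\ell \|T_\ell\|$. We obtain
\[
\|\eta^{(J)} - m^{(J)}\| \leq D \|T - m\| + D^2 \Delta_{\cA,f} \sum_\ell \|T_\ell\|.
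\]
It remains to square, and to use $(a+b)^2 \leq 2a^2 + 2b^2$ and $c_1 \|g\|^2 \leq \E[g(\bX)^2] \leq c_2 \|g\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stability}]
Put $r = \sum_I u_I$, $s = \|r\| + \varepsilon$, and $\kappa = 1 + c_2/c_1 \geq 2$. For a given $J$, write $u_J = v - z$, where
\[
v = r - \sum_{I \supsetneq J} u_I, \qquad z = \sum_{I \not\supset J} u_I.
\]
The $J$-centered function $w_J (v - z) + \delta_J$ is orthogonal to $z$. Hence
\[
c_1 \|z\|^2 \leq \int w_J z^2 = \int (w_J v + \delta_J) z \leq (c_2 \|v\| + \varepsilon) \|z\|.
\]
Since $1/c_1 \leq \kappa$, it follows that
\[
\|u_J\| \leq \|v\| + \|z\| \leq \kappa (\|v\| + \varepsilon) \leq \kappa \Big(s + \sum_{I \supsetneq J} \|u_I\|\Big).
\]
We deduce that $\|u_J\| \leq k! \, (2\kappa)^{k+1} s$ by induction on $k = p - |J|$. The case $k = 0$ is immediate. For $k \geq 1$, we have $s \leq \frac14 k! \, (2\kappa)^k s$, and the sum over $I \supsetneq J$ is at most
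\[
\sum_{i=1}^k \binom{k}{i} (k-i)! \, (2\kappa)^{k-i+1} s \leq k! \, (2\kappa)^k s \sum_{i \geq 1} \frac{1}{i!} \leq \frac74 \, k! \, (2\kappa)^k s.
\]
This completes the induction, and $k! \, (2\kappa)^{k+1} \leq D$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convergence}}

Here $\|\cdot\|$ denotes the Euclidean norm and the associated operator norm. Let $\bq^\star = (\P(\bX \in B))_{B \in \cA_\ell}$, and let $\bq_n$ be the vector of the empirical frequencies of the same cells. We write $g(B)$ for the value of a piecewise constant function $g$ on $B \in \cA_\ell$.

\begin{proof}[Proof of Theorem \ref{thm:convergence}]
For a vector $\bq$ with positive entries, consider the residuals
\[
\sqrt{q_B} \, \Big(T_\ell(B) - \sum_{J \in \cP^{(\ell)}} \mu^{(J)}(B)\Big)
\qquad \text{and} \qquad
\Big(\sum_{B \subset A} q_B\Big)^{-1/2} \sum_{B \subset A} q_B \, \mu^{(J)}(B),
\]
indexed respectively by $B \in \cA_\ell$ and by the triples $(J, j, A)$ that occur in $L_n$. They are affine in $\bbeta$, and form a vector $\bZ(\bq) - \bC(\bq)\bbeta$, where $\bZ$ and $\bC$ are smooth in $\bq$. When $\bq_n$ has positive entries, $L_n(\bbeta) = \|\bZ(\bq_n) - \bC(\bq_n)\bbeta\|^2$.

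At $\bq = \bq^\star$, the residuals of the first kind vanish if and only if the candidate satisfies (iii). Those of the second kind vanish if and only if it satisfies (ii), because for $I \subsetneq J$ and $j \in J \setminus I$, each cell of $\cA_\ell^{(I)}$ is a disjoint union of cells of $\cA_\ell^{(J \setminus j)}$. By Theorem \ref{thm:main} and (\ref{eq:paths}), $\bbeta^\star$ is thus the unique solution of $\bC(\bq^\star)\bbeta = \bZ(\bq^\star)$. In particular, $\bC(\bq^\star)$ is injective.

By smoothness, there are $\sigma, K > 0$ and a neighborhood $U$ of $\bq^\star$, made of positive vectors, such that for all $\bq \in U$ and all $\bbeta$,
\[
\|\bC(\bq)\bbeta\| \geq \sigma \|\bbeta\|, \qquad \|\bZ(\bq) - \bC(\bq)\bbeta^\star\| \leq K \|\bq - \bq^\star\|.
\]
If $\bq_n \in U$, the triangle inequality and $L_n(\bbeta_n) \leq L_n(\bbeta^\star)$ give the usual least square bound
\[
\sigma \|\bbeta_n - \bbeta^\star\| \leq \|\bC(\bq_n)(\bbeta_n - \bbeta^\star)\| \leq \sqrt{L_n(\bbeta_n)} + \sqrt{L_n(\bbeta^\star)} \leq 2K \|\bq_n - \bq^\star\|.
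\]
Finally, $\bq_n \to \bq^\star$ almost surely by the law of large numbers, $\E\|\bq_n - \bq^\star\|^2 \leq 1/n$, and $\|\mu_{n,\ell}^{(J)} - \eta_\ell^{(J)}\|_\infty \leq \|\bbeta_n - \bbeta^\star\|$ for all $J \in \cP$. Both claims follow.
\end{proof}

\end{document}
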